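# On the Exact Price of Post-Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This theoretical paper determines how many networks must be trained on one fit set before the luckiest of them generalizes. The labels come from a single-index teacher in dimension $d$ with generative exponent $k\ge3$, and there are $n\gg d$ samples. We prove a sharp threshold at $\log R=c_*D$ for the number $R$ of networks, where $D$ is an explicit multiple of $(d^{k-1}/n)^{1/(k-2)}$ and $c_*$ has a closed form. Below it, every network trained with $o(D/\log d)$ forward and backward products with the data matrix stays at chance level, whatever its depth, loss or optimizer. Above it, restarts of one simple learner contain a network with asymptotically optimal error, and a validation set finds that network. The average network remains at chance level.

## 1 INTRODUCTION

Our problem is Post-Selection: train $R$ networks and keep the luckiest. Our objective is to compute what a given $R$ buys.

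Weng (2022) proved that pure guessing attains any required error on a test set held by the trainer, if time and storage are finite but unbounded. He concluded that errors can only be compared under stated resource limits. Weng (2024) argued further that, in a future test, the luckiest network is expected to do only as well as the average one. This leaves a quantitative question. Under limited resources, can luck make up for a failure of error-backprop, and how much luck is needed?

We answer it exactly in a standard model of feature learning. Three numbers $k,\lambda,v$, defined in Section 2, describe the teacher. The critical number $R_*$ of networks satisfies

$$
\log R_*\sim\frac{(k-2)^2}{2k(k-1)}\left[1-\Big(1-\frac1v\Big)^{\frac{k}{k-2}}\right]\left(\frac{d^{\,k-1}}{k(k-1)\lambda^2\,n}\right)^{\frac1{k-2}}. \tag{1}
$$

There are two regimes.

**Regime 1: luck is empty.** Below the threshold, no trained network has learned, so even a selector who knows the teacher gains nothing (Theorem 1).

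**Regime 2: luck is learning.** Above it, independent restarts on the same fit set recover the teacher (Theorem 2). The luckiest network generalizes, although the average one does not (Theorem 3).

In terms of Weng's lottery analogy, some tickets win a single drawing, while others contain the rule behind all drawings. Eq. (1) counts the tickets needed to obtain one of the second kind.

For example, label a Gaussian input $x$ by the sign of $z^3-(2\ln2)z$, where $z=\langle x,\theta\rangle$. Then $k=3$, $\lambda^2=4\ln^22/(3\pi)$ and $v\approx1.29$. The best future error jumps from $1/2$ to $0$ at $\log R\approx0.067\,d^2/n$.

The closest earlier results concern a typical run. Celentano et al. (2020) and Montanari and Wu (2022) found the optimal error of first-order methods with boundedly many iterations and $n$ proportional to $d$. Benning and Döring (2026) showed that typical runs on Gaussian landscapes make equal progress. Ben Arous et al. (2021) found the order of the sample complexity of one-pass stochastic gradient descent. Damian et al. (2024) introduced the generative exponent. They proved statistical-query and low-degree lower bounds at $n\approx d^{k/2}$, matched by an algorithm with full access to the data.

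Simchowitz et al. (2018) proved matrix-vector lower bounds for PCA. For spin glasses, Huang and Sellke (2022) bounded the success probability of Lipschitz algorithms by an exponential with an unspecified rate. Subexponential trade-offs are known for tensor and sparse PCA (Wein et al., 2019; Ding et al., 2024). To our knowledge, the optimal restart exponent had not been determined for a teacher-student problem.

Our proofs borrow Gaussian conditioning (Bolthausen, 2014), orthogonal martingale increments (Montanari, 2019), and the idea that low revealment forces noise sensitivity (Schramm and Steif, 2010).

Section 2 fixes the learning conditions. Section 3 describes the mapping performed by one query. Section 4 proves the theorems, and Section 5 concludes.

## 2 FOUR LEARNING CONDITIONS

We specify the four conditions listed by Weng (2022).

**(1) Body.** Inputs are $x\sim N(0,I_d)$. The teacher direction $\theta$ is uniform on the unit sphere. The label $y$ is drawn from a fixed conditional law given $z=\langle x,\theta\rangle$. There are finitely many labels, each of positive probability.

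Let $h_p=\mathrm{He}_p/\sqrt{p!}$ be the orthonormal Hermite polynomials and put $\zeta_p(y)=\mathbb E[h_p(z)\mid y]$. The *generative exponent* $k$ is the least $p\ge1$ with $\zeta_p\not\equiv0$. We assume $3\le k<\infty$, so $z$ has mean $0$ and variance $1$ given each label. Define

$$
\lambda^2=\mathbb E\zeta_k(y)^2,\qquad \zeta=\zeta_k/\lambda,\qquad v=\sup_{y,\,u\ne0}\frac{2\log\mathbb E[e^{uz}\mid y]}{u^2}.
$$

The last ratio tends to $1$ as $u\to0$, and its limit superior is at most $1$ as $|u|\to\infty$. The conditional moment generating functions average to $e^{u^2/2}$ and are not all equal. Hence $1<v<\infty$, and the supremum is attained at some $(y_*,u_*)$ with $u_*\neq0$.

**(2) Framework.** Let $X$ be the matrix whose rows are the inputs of the fit set.

**Definition 1 (Learner).** A $T$-query learner knows the labels, the label law, and a seed independent of the data and of $\theta$. It makes $T$ adaptive queries, each either *forward*, $e\mapsto Xe$, or *backward*, $f\mapsto X^\top f$. Computation between queries is unrestricted. Let $V$ be the span of its forward queries and backward answers. Its output network is any function of the projection $P_Vx$.

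One step of error-backprop on a network with $b$ first-layer units costs $2b$ queries, because deeper layers do not touch $X$. The final first-layer weights cost $b$ more. No continuity or stability is assumed.

**(3) Experience.** All learners share one fit set of $n$ independent samples. We also write $y$ and $z=X\theta$ for the corresponding vectors of length $n$. Functions act on such vectors row by row.

**(4) Resources.** There are $R$ learners with $T$ queries each. Put

$$
q_*=\Big(\frac{d}{k(k-1)\lambda^2n}\Big)^{\frac1{k-2}},\qquad D=dq_*,\qquad c_*=\frac{(k-2)^2}{2k(k-1)}\Big[1-(1-1/v)^{\frac k{k-2}}\Big].
$$

Throughout, $d\to\infty$, $n/d\to\infty$ and $D\to\infty$. Thus $q_*\to0$, $\log n=O(\log d)$, and

$$
nq_*^{k-1}\asymp D,\qquad D\log(n/D)=o(d). \tag{2}
$$

A probability is *negligible* if it is eventually below $e^{-AD}$ for every constant $A$. An example is $e^{-cd}$. For a random quantity, $Z=o(a)$ means that $|Z|>\eta a$ has negligible probability for every $\eta>0$, and $Z=O(a)$ means this for some $\eta$. By Markov's inequality, a negligible probability stays negligible after conditioning, outside a negligible event.

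## 3 THE QUERY MAPPING

We keep orthonormal vectors $e_1,\dots,e_j$ spanning $V_j\subset\mathbb R^d$. We also keep orthogonal vectors $f_1,\dots,f_j$, each of length $0$ or $1$, spanning $U_j\subset\mathbb R^n$. After subtracting its known part, a new query may be taken to be a unit vector orthogonal to the relevant span.

- In a forward step, the query is $e_j$, and $f_j=0$.
- In a backward step, the query is $f_j$, and $e_j$ is the normalized vector $P_{V_{j-1}}^\perp X^\top f_j$. We give the learner $Xe_j$ for free.

Thus $X^\top U_j\subset V_j$ and $V\subset V_T$. Write

$$
a_j=\langle e_j,\theta\rangle,\qquad q_j=\sum_{l\le j}a_l^2,\qquad \alpha_j=\frac{a_j}{\sqrt{q_*}},\qquad s_j^2=\frac{1-q_j}{1-q_{j-1}}.
$$

**Lemma 1 (Query chain).** A run can be realized with fresh independent variables $\beta_j\sim N(0,1)$, $w_j\sim N(0,I_n)$ and $\chi^2_{d-j}$, as follows. Let $r_0=z$. Put $b_j=\langle f_j,r_{j-1}\rangle$ in a backward step and $b_j=\sqrt{1-q_{j-1}}\,\beta_j$ in a forward step. Then

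$$
\ell_j^2=\frac{b_j^2}{1-q_{j-1}}+\chi^2_{d-j},\qquad a_j=\frac{b_j}{\ell_j}, \tag{3}
$$

$$
g_j=\frac{a_jr_{j-1}}{1-q_{j-1}}+s_jw_j,\qquad r_j=r_{j-1}-a_jg_j, \tag{4}
$$

$$
Xe_j=P^\perp_{U_j}g_j+\ell_jf_j. \tag{5}
$$

In a backward step, $P^\perp_{V_{j-1}}X^\top f_j=\ell_je_j$, where $e_j$ is a fresh uniform unit vector of $V_{j-1}^\perp$.

*Proof.* Put $\theta_j=P_{V_j}^\perp\theta$. Condition on $y$, $z$ and the chain through step $j$. We claim inductively that $\theta_j$ is uniform on its sphere in $V_j^\perp$, that $X\theta_j=P^\perp_{U_j}r_j$, and that

$$
XP^\perp_{V_j}=\frac{(X\theta_j)\theta_j^\top}{1-q_j}+P^\perp_{U_j}\,G\,P^\perp_{V_j+\mathbb R\theta}
$$

for an independent standard Gaussian matrix $G$. This holds for $j=0$. Assume it for $j-1$.

In a backward step,

$$
P^\perp_{V_{j-1}}X^\top f_j=\frac{b_j\theta_{j-1}}{1-q_{j-1}}+P^\perp_{V_{j-1}+\mathbb R\theta}G^\top f_j .
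$$

This gives (3). Rotation invariance in $V_{j-1}^\perp$ gives the conditional laws of $e_j$ and $\theta_j$. In a forward step, (3) is the usual representation of one coordinate of a uniform vector.

In both cases $P^\perp_{V_{j-1}+\mathbb R\theta}e_j$ has length $s_j$ and is conditionally independent of $P^\perp_{U_j}G$. This determines $P^\perp_{U_j}w_j$, and we complete $w_j$ by fresh Gaussian noise in $U_j$. Since $P_{U_j}Xe_j=\ell_jf_j$, we obtain (5).

Finally, $X\theta_j=X\theta_{j-1}-a_jXe_j$ is orthogonal to $U_j$, so it equals $P^\perp_{U_j}r_j$. The remaining block of $G$ is untouched. ∎

The *frozen chain* is recursion (4) with a deterministic vector $a$. Its rows are independent. In each row the $g_j$ are independent standard Gaussians, and $z=\omega+r$. Here $\omega=\sum a_jg_j$, and $r\sim N(0,1-q)$ is independent of $g$, with $q=|a|^2$.

Let $\mathbb P_0$ be the law under which $y$ and $g$ are instead independent. By Mehler's formula, the density of one row $(y,g)$ relative to $\mathbb P_0$ is

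$$
L=1+\sum_{p\ge k}\zeta_p(y)\,q^{p/2}h_p(\omega/\sqrt q),\qquad \mathbb E_0(L-1)^2=O(q^k). \tag{6}
$$

Define

$$
S(t)=\frac{t^{k-1}}{k-1},\qquad N(\alpha;g)=\sqrt{S(|\alpha|^2)}\;h_{k-1}\big(\langle\alpha,g\rangle/|\alpha|\big).
$$

The function $N$ is a polynomial in $\alpha$. The sequence $N(\alpha_{\le j};g_{\le j})$ is a martingale with second moment $S(|\alpha_{\le j}|^2)$.

Let $\mu=\mathbb E[r\mid y,g]$. Gaussian integration by parts gives $L\mu=(1-q)\partial_\omega L$. We have $|q^{p/2}h_p(\omega/\sqrt q)|\le e^{p/2}(|\omega|+\sqrt q)^p$, and the $\zeta_p(y)$ are uniformly bounded. Hence, for small $|\omega|+\sqrt q$,

$$
\mu=\sqrt{D/n}\;\zeta(y)N(\alpha;g)+O\big((|\omega|+\sqrt q)^k\big). \tag{7}
$$

The same leading term approximates $L\mu$ within $O(q^{k/2})$ in $L^2(\mathbb P_0)$.

## 4 POST-SELECTIONS

### 4.1 The Cost of Luck

Let $\varrho(t)$ be $t^{(k-2)/2}$ clipped to the interval $[1-1/v,\,1]$. Put $t_b=(1-1/v)^{2/(k-2)}$ and $t_a=t_b(k-2)/(k-1)$. Direct integration gives

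$$
c_*=\frac12\int_0^1(1-\varrho)\Big(1-\frac{S'}{\varrho}\Big)dt=\frac{t_a}{2v}+\frac12\int_{t_a}^1(1-\varrho)^2dt. \tag{8}
$$

The first form will bound every learner. The second will be the cost of ours.

**Lemma 2 (Least cost).** Let $\alpha\in\mathbb R^\tau$ be a unit vector. Put $t_j=\sum_{l\le j}\alpha_l^2$ and $\nu_j=(1-\varrho(t_{j-1}))\alpha_j$. If $\sum_{l\le j}\sigma_l^2\le S(t_{j-1})+B$ for all $j\le\tau$, then

$$
\langle\nu,\sigma\rangle+\frac{|\nu|^2}2-\frac{B}{2(v-1)}\le\langle\nu,\alpha\rangle-c_*.
$$

*Proof.* The function $\gamma=(1-\varrho)/\varrho$ is nonincreasing, with $\gamma(0)=1/(v-1)$ and $\gamma(1)=0$. Let $\gamma_j,\varrho_j$ be the values at $t_{j-1}$. From $\nu_j\sigma_j\le\gamma_j(\sigma_j^2+\varrho_j^2\alpha_j^2)/2$ we get

$$
\nu_j\sigma_j+\tfrac12\nu_j^2-\nu_j\alpha_j\le\tfrac12\gamma_j\sigma_j^2-\tfrac12(1-\varrho_j)\alpha_j^2 .
$$

Monotonicity gives $\sum(1-\varrho_j)\alpha_j^2\ge\int_0^1(1-\varrho)$. Summation by parts gives

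$$
\sum_j\gamma_j\sigma_j^2\le\sum_j(\gamma_j-\gamma_{j+1})\big(S(t_{j-1})+B\big)\le\int_0^1\gamma S'+\frac B{v-1}.
$$

Now apply (8). ∎

### 4.2 Absence of Learning

**Theorem 1 (Empty luck).** If $T\log d=o(D)$, then uniformly over all $T$-query learners,

$$
\mathbb P\big(|P_V\theta|^2\ge q_*\big)\le e^{-(c_*-o(1))D}.
$$

*Proof.* Fix a small $\eta>0$. Constants in $O(\eta)$ depend only on the teacher.

*Step 1: freezing.* Outside a negligible event, all the $\chi^2$ variables lie in $[(1-\eta)d,(1+\eta)d]$, and $|z|,|w_j|\le2\sqrt n$.

Suppose $\tau$ is the first index with $q_\tau\ge q_*$. Shorten the last coordinate of $(\alpha_1,\dots,\alpha_\tau)$ to obtain a unit vector. Let $\hat\alpha$ be its nearest point in an $n^{-10}$-net of the sphere. There are $e^{O(T\log n)}=e^{o(D)}$ pairs $(\tau,\hat\alpha)$, so it suffices to treat one.

Compare the true chain, through step $\tau-1$, with a reference law. Under the reference law, $g$ follows the frozen chain for $\hat a=\sqrt{q_*}\hat\alpha$, and the $\ell_j^2$ are independent $\chi^2_{d-j}$ variables. All other variables keep their conditional laws. The learner's answers are computed from (5) and the last sentence of Lemma 1.

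Consider the event that $(\tau,\hat\alpha)$ occurs and the above bounds hold. There the joint log-density of the $g_j$ is $O(n^5)$-Lipschitz in $a$, so replacing $a$ by $\hat a$ changes it by $o(1)$. With $c_j=b_j^2/(1-q_{j-1})$, the log-likelihood ratio of $\ell_j^2$ is

$$
\frac{d-j-2}{2}\log\Big(1-\frac{c_j}{\ell_j^2}\Big)+\frac{c_j}2\le O(\eta)c_j,
$$

and $\sum_{j<\tau}c_j\le3D$. So on this event the true law is at most $e^{O(\eta)D}$ times the reference law.

Define $t_j$ and $\nu$ from $\hat\alpha$ as in Lemma 2. By (3), the event implies

$$
\sqrt D\sum_{j\le\tau}\nu_jb_j\ge D\big(\langle\nu,\hat\alpha\rangle-O(\eta)\big). \tag{9}
$$

Computing the $b_j$ with $\hat a$ in place of $a$ changes the left side by $o(1)$. It remains to bound the reference probability of (9).

*Step 2: typical events.* Let $\mathcal F_j$ contain $y$, $g_{\le j}$, the $\ell$'s, the seed, and the independent randomness that generates the directions $e_l$. Then $f_j$ is $\mathcal F_{j-1}$-measurable. Let $\omega,r,q,\mu$ refer to step $\tau-1$, so that $q\le q_*$. Put

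$$
F_j=\sqrt D\sum_{l\le j}\nu_lf_l,\qquad F=F_\tau .
$$

The backward steps contribute $\langle F,r\rangle+\sum_{j<\tau}\hat a_j\langle F_j,g_j\rangle$ to the left side of (9).

Let $\mu^\circ$ be the leading term of (7), set to zero in rows where $|\omega_i|>M\sqrt{q_*}$. Put $\mu^\circ_{(j)}=\mathbb E_0[\mu^\circ\mid\mathcal F_j]$. These vectors have entries bounded by $C_M\sqrt{D/n}$. For a large constant $M$ and a small constant $\eta'$, the following hold outside a negligible event:

(a) $\sum_{j<\tau}\hat a_j\langle F_j,g_j\rangle=o(D)$.

(b) For each fixed $A$, $\sum_{i\in J}\omega_i^2=o(D)$ uniformly over sets $J$ with $|J|\le AD$.

(c) $\sum_{i:|\omega_i|\le\eta'}(\mu_i-\mu_i^\circ)^2\le\eta^2D$.

(d) For all $j\le\tau$, $|\mu^\circ_{(j-1)}|^2\le D(S(t_{j-1})+\eta)$ and $|P_{U_j}(\mu^\circ-\mu^\circ_{(j-1)})|\le\eta\sqrt D$.

By (6) and (2), the reference density on $\mathcal F_{\tau-1}$ has second moment $e^{o(D)}$ under $\mathbb P_0$. By Cauchy–Schwarz, we may therefore check these statements under $\mathbb P_0$.

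The sum in (a) is a martingale with Gaussian increments and total conditional variance at most $q_*D$. For (b), use $\mathbb P(\chi^2_{|J|}>\epsilon d)\le2^{|J|}e^{-\epsilon d/4}$ and a union bound over $e^{o(d)}$ sets.

By (7), the sum in (c) is at most $o(D)+C\sum_iY_i$, where

$$
Y_i=\omega_i^{2k-2}\,\mathbf 1\{M\sqrt{q_*}<|\omega_i|\le1\}.
$$

Write $\omega_i=\sqrt q\,Z$ with $Z$ standard Gaussian. For each fixed $A$, eventually $AY_i\le Z^2/4$. Hence

$$
\mathbb E_0e^{AY_i}\le1+Aq_*^{k-1}\,\mathbb E\big[Z^{2k-2}e^{Z^2/4};\,|Z|>M\big].
$$

For large $M$, chosen independently of $A$, Chernoff's inequality bounds the failure probability of (c) by $e^{-cA\eta^2D}$.

The first half of (d) follows from the martingale property of $N$, the small $L^2$ effect of truncation, and Hoeffding's inequality. For the second half, condition on $\mathcal F_{j-1}$. Then $U_j$ is fixed, and $\mu^\circ-\mu^\circ_{(j-1)}$ has independent centered entries. Hoeffding's inequality on a net of the unit sphere of $U_j$ gives failure probability $e^{O(T)-cn}$.

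*Step 3: a conditional Chernoff bound.* Given $\mathcal F_{\tau-1}$, the entries of $r$ are independent. Put

$$
\Lambda_y(u)=\log\mathbb E\big[e^{uz-qz^2/(2(1-q))}\mid y\big].
$$

Writing $F(i)$ for the $i$th entry of $F$, we have

$$
\log\mathbb E\big[e^{F(i)r_i}\mid\mathcal F_{\tau-1}\big]=\Lambda_{y_i}\Big(\frac{\omega_i}{1-q}+F(i)\Big)-\Lambda_{y_i}\Big(\frac{\omega_i}{1-q}\Big)-F(i)\omega_i. \tag{10}
$$

Let $J$ be the set of rows where $|F(i)|>\eta'$ or $|\omega_i|>\eta'$. By (b) and $|F|^2\le D$, we have $|J|=O(D)$.

Since $\operatorname{Var}(z\mid y)=1$, we may choose $\eta'$ so that $\Lambda_y''\le1+\eta$ on $[-3\eta',3\eta']$ for all large $d$. Off $J$, expression (10) is then at most $F(i)\mu_i+(1+\eta)F(i)^2/2$.

On $J$, use $-q\le\Lambda_y(u)\le vu^2/2$, where the lower bound is Jensen's inequality. This bounds (10) by $(v+\eta)F(i)^2/2+C_\eta\omega_i^2+q$.

Each forward step contributes an independent Gaussian $b_j$ of variance at most $1$. Also $|\mu^\circ\mathbf 1_J|=o(\sqrt D)$. So by (a)–(c), the conditional log-moment generating function of the left side of (9), at argument $1$, is at most

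$$
\langle F,\mu^\circ\rangle+\frac{v-1}2|F\mathbf 1_J|^2+\frac{D|\nu|^2}2+O(\eta)D. \tag{11}
$$

Put

$$
\chi=(v-1)F\mathbf 1_J,\qquad B=|\chi|^2/D,\qquad\sigma_j=\langle f_j,\mu^\circ+\chi\rangle/\sqrt D.
$$

Then (11) equals $D\big[\langle\nu,\sigma\rangle+|\nu|^2/2-B/(2(v-1))+O(\eta)\big]$. As $\chi$ is supported on $J$, we have $\langle\chi,\mu^\circ_{(j-1)}\rangle=o(D)$. Hence (d) gives

$$
\sum_{l\le j}\sigma_l^2=\frac{|P_{U_j}(\mu^\circ+\chi)|^2}D\le S(t_{j-1})+B+O(\eta).
$$

By Lemma 2, (11) is at most $D(\langle\nu,\hat\alpha\rangle-c_*+O(\eta))$. Markov's inequality bounds the conditional probability of (9) by $e^{-(c_*-O(\eta))D}$. Let $\eta\to0$. ∎

The theorem is informative even for $R=1$: a $T$-query learner fails when $n=o\big(d^{k-1}/(T\log d)^{k-2}\big)$.

### 4.3 Guess and Amplify

We now define a learner that attains the bound. It first guesses a few samples whose hidden values $z_i$ have a large sum. It then amplifies that guess, needing a little more luck at each step until the signal suffices.

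Fix constants $\delta>0$ and $M\ge1$. For $t\ge t_a$, put $\Psi(t)=\int_{t_a}^t\varrho^2$. This function equals $S$ on $[t_b,1]$ and follows tangent lines of $S$ elsewhere, so $\Psi\le S$. Define the plan

$$
t_0^*=0,\qquad t^*_{j+1}=\delta+\Psi^{-1}(S(t_j^*)),\qquad\alpha_j^*=\sqrt{t_j^*-t_{j-1}^*}.
$$

Each step adds at least $\delta$. Stop at the first $m$ with $\sqrt{t_m^*}\ge\sqrt M+1$.

The martingale $N_j=N(\alpha^*_{\le j};g_{\le j})$ has increments of squared norm $S(t_j^*)-S(t_{j-1}^*)$. For $j\ge1$, this is the integral of $\varrho^2$ over $I_j=[t_j^*-\delta,t_{j+1}^*-\delta]$. The triangle inequality in $L^2(I_j)$ gives

$$
\big(\alpha_{j+1}^*-\|N_j-N_{j-1}\|_2\big)^2\le\int_{I_j}(1-\varrho)^2 .
$$

For $j<m$, approximate the normalized increment in $L^2$ by a bounded Lipschitz function $\psi_j(g_1,\dots,g_j)$. After subtracting a conditional mean and rescaling, we have $\mathbb E[\psi_j\mid g_{<j}]=0$ and $\mathbb E\psi_j^2=1$. Put

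$$
\Gamma_j(\alpha)=\mathbb E\big[\psi_j(g)N(\alpha_{\le j};g)\big],\qquad\xi_j^*=\alpha_{j+1}^*-\Gamma_j(\alpha^*).
$$

Since $t_1^*=t_a+\delta$, Eq. (8) shows that close enough approximations satisfy

$$
\frac{t_1^*}{2v}+\frac{|\xi^*|^2}{2}\le c_*+\delta. \tag{12}
$$

**Definition 2 (Guess and Amplify, GA).**

*The guess step.* Split the samples labeled $y_*$ into $m_0=\lceil t_1^*D/(vu_*)^2\rceil$ equal groups, discarding the remainder. Form a set $J$ by picking one uniform sample from each group. Put $f_1=\operatorname{sign}(u_*)\mathbf 1_J/\sqrt{m_0}$.

*The amplify steps.* For $j=1,\dots,m$:

1. Query $X^\top f_j$ and orthonormalize it against $V_{j-1}$ to get $e_j$.
2. Query $Xe_j$. Put $\hat g_j=P^\perp_{U_j}Xe_j+P_{U_j}w_j'$, where $w_j'$ is a fresh standard Gaussian vector.
3. If $j<m$, orthonormalize $\varphi_j=n^{-1/2}\zeta(y)\psi_j(\hat g_1,\dots,\hat g_j)$ against $U_j$ to get $f_{j+1}$.

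The output is $\sum_j\alpha_j^*e_j/|\alpha^*|$.

Call the run *lucky*, and write $\mathcal L$ for this event, if $|\alpha-\alpha^*|\le1$. The output of a lucky run has inner product at least $\sqrt{Mq_*}$ with $\theta$.

We need three estimates. They hold for any chain of bounded length, as long as $|a_{\le j}|\le C\sqrt{q_*}$. The first is

$$
\begin{gathered}
\ell_j=(1+o(1))\sqrt d,\qquad|g_j-w_j|=o(\sqrt n),\qquad |g_j|+|r_j|=O(\sqrt n),\\
|P_{U_j}g_j|=o(\sqrt d),\qquad|P_{U_j}r_{j-1}|+|P_{U_j}r_j|=O(\sqrt D).
\end{gathered} \tag{13}
$$

This follows by induction from (3) and (4). We use $|P_{U_j}w_j|=o(\sqrt d)$ and $P_{U_j}r_{j-1}=P_{U_{j-1}}r_{j-1}+b_jf_j$.

The other two are

$$
\frac{\langle\zeta(y)\psi_j(g_{\le j}),r_j\rangle}{\sqrt{nD}}=\Gamma_j(\alpha)+\xi_j+o(1),\qquad \xi_j:=\frac{\langle\zeta(y)\psi_j(w_{\le j}),z\rangle}{\sqrt{nD}}, \tag{14}
$$

$$
\langle\zeta(y)\psi(Ag_{\le j}),g_l\rangle=o(\sqrt{nd})\qquad(l\le j). \tag{15}
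$$

In (15), $\psi$ is a fixed bounded Lipschitz function, and the estimate is uniform over bounded matrices $A$.

To prove them, freeze $a$ and $A$, so that the rows are independent. The left side of (14) has mean $\Gamma_j(\alpha)+O(\sqrt{q_*})$, by the $L^2$ form of (7). Before normalization, its summands differ from those of $\xi_j$ by variables of subexponential norm $O(\sqrt{q_*})$. The sum in (15) has mean $O(nq_*^{k/2})=O(q_*\sqrt{nd})$, by (6) and $\mathbb E\zeta=0$.

In both cases Bernstein's inequality gives failure probability $e^{-cd}$ at each fixed tolerance. Both sums are Lipschitz in $(a,A)$ with a constant polynomial in $n$. A grid of polynomial size therefore makes the estimates uniform, so they apply to the random $a$ of the true chain.

**Lemma 3 (One lucky run).** With probability tending to one over $(y,z)$,

$$
\mathbb P(\mathcal L\mid\theta,y,z)\ge e^{-(c_*+2\delta)D}.
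$$

*Proof.* GA commutes with rotations, so conditioning on $\theta$ has no effect. In Lemma 1, complete $w_j$ by $P_{U_j}w_j'$. Then (4), (5) and (13) give $|\hat g_j-g_j|=o(\sqrt D)$.

By Hoeffding's inequality, the $\varphi_j$ have Gram matrix $I+o(1)$. Their entries are $O(n^{-1/2})$, so their inner products with $f_1$ are $o(1)$. Thus $|P_{U_j}\varphi_j|=o(1)$. By (3), (13) and (14), as long as $b_1/\sqrt D$ and the $\xi_j$ stay bounded,

$$
\alpha_1=b_1/\sqrt D+o(1),\qquad\alpha_{j+1}=\Gamma_j(\alpha)+\xi_j+o(1).
$$

Up to a negligible event, $\mathcal L$ therefore occurs whenever $(b_1/\sqrt D,\xi)$ lies in a small fixed neighborhood of $(\alpha_1^*,\xi^*)$.

Given $(y,z)$, the variable $b_1$ depends only on $J$, and $\xi$ depends only on the independent $w$'s. We use the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) in the following form. Suppose that $D^{-1}\log\mathbb Ee^{D\langle u,Z\rangle}$ converges to an everywhere finite, differentiable function $\Lambda(u)$. Then each neighborhood of $\nabla\Lambda(u)$ has probability at least $\exp\{-D[\langle u,\nabla\Lambda(u)\rangle-\Lambda(u)+o(1)]\}$. Convergence in probability over $(y,z)$ suffices for us, by passing to subsequences.

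The $\psi_j$ are bounded, centered and orthonormal. So for $Z=\xi$ the normalized log-moment generating function is

$$
\frac{|u|^2}{2n}\sum_i\zeta(y_i)^2z_i^2+O\Big(\sqrt{D/n}\cdot\frac1n\sum_i|z_i|^3\Big)\longrightarrow\frac{|u|^2}2 .
$$

The cost of $\xi^*$ is thus $D|\xi^*|^2/2$.

The group sizes tend to infinity. Hence the log-moment generating function of $\sum_{i\in J}z_i$, divided by $m_0$, converges in probability to $\log\mathbb E[e^{uz}\mid y_*]$. This limit touches $vu^2/2$ from below at $u_*$. The average of $z$ over $J$ is therefore near $vu_*$ at cost $m_0vu_*^2/2\sim Dt_1^*/(2v)$. That event puts $b_1/\sqrt D$ near $\alpha_1^*$.

Add the two costs and use (12). ∎

### 4.4 Luck on One Fit Set

Lemma 3 averages over most of $X$. It leaves open the possibility that the luck belongs to rare fit sets, in which case restarts would be useless. We exclude this by showing that lucky runs do not favor any direction.

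**Lemma 4 (No favored direction).** Fix $\eta>0$ and put

$$
\pi=\sup_{|e|=1}\mathbb P\big(\mathcal L,\,|P_{V_m}e|>\eta\mid\theta,X,y\big)+\sup_{|f|=1}\mathbb P\big(\mathcal L,\,|P_{U_m}f|>\eta\mid\theta,X,y\big).
$$

Then $\mathbb E\pi$ is negligible.

*Proof.* Run GA twice on the same data with independent seeds. Number the vectors of the two runs consecutively as $e_j,f_j$, $j\le2m$. Together the runs form one learner with $2m$ backward steps. Let $\tilde e_j,\tilde f_j,g_j,\ell_j$ denote its chain. We claim that, when both runs are lucky,

$$
|e_j-\tilde e_j|+|f_j-\tilde f_j|=o(1),\qquad\langle\tilde f_j,g_l\rangle=o(\sqrt d) \tag{16}
$$

for all $j,l\le2m$.

Assume (16) for indices up to $t$. The $\tilde e_j$ are then bounded combinations of the $e_j$. So their overlaps with $\theta$ are $O(\sqrt{q_*})$, and (13) and (15) apply. In particular,

$$
X\tilde e_j=g_j+\ell_j\tilde f_j+o(\sqrt d).
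$$

Consequently $\hat g_j=\sum_lA_{jl}g_l+o(\sqrt d)$, where $A_{jl}=\langle e_j,\tilde e_l\rangle=\mathbf 1\{j=l\}+o(1)$.

Let $\varphi$ be the next backward query before orthonormalization. It has three properties: its norm is $1+o(1)$, its inner products with earlier backward queries are $o(1)$, and $\langle\varphi,g_l\rangle=o(\sqrt d)$ for $l\le t$. We check them in two cases.

- In an amplify step, the first two follow from Hoeffding's inequality, because the two runs use disjoint sets of the $w_j$ up to errors $o(\sqrt n)$. The third follows from (15). Indeed, an error $o(\sqrt d)$ in $\hat g$ changes $\varphi$ by only $o(\sqrt{d/n})$.
- In a guess step, $\varphi$ is a unit vector supported on $O(D)$ rows. The intersection size of the two guessed sets is binomial with success probability tending to zero, so it is $o(D)$. This gives the first two properties. Given $y$ and $J$, the variables $\langle\varphi,z\rangle$ and $\langle\varphi,w_l\rangle$ are sub-Gaussian, which gives the third.

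Both $f_{t+1}$ and $\tilde f_{t+1}$ are therefore within $o(1)$ of $\varphi$. Both are bounded combinations of $\varphi$ and $\tilde f_1,\dots,\tilde f_t$, so they inherit the third property. It follows that

$$
\langle X^\top f_{t+1},\tilde e_l\rangle=o(\sqrt d)\qquad(l\le t).
$$

The remaining component of $X^\top f_{t+1}$ is $(1+o(1))\ell_{t+1}\tilde e_{t+1}$, and $\ell_{t+1}\ge(1-o(1))\sqrt d$. Hence $e_{t+1}=\tilde e_{t+1}+o(1)$. Now (13) applies at step $t+1$ and controls the inner products with $g_{t+1}$. This proves (16).

Let $V,V'$ be the spans of the two runs. By (16), it is negligibly likely that both are lucky and $\operatorname{tr}(P_VP_{V'})>\eta^4/2$. Let $\pi'$ be the conditional probability of this event given the data.

Fix the data and a unit vector $e$. Condition each run on $\{\mathcal L,\,|P_Ve|>\eta\}$, an event whose probability we call $p_e$. Under this conditioning,

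$$
\eta^4\le\langle e,\mathbb E[P_V]e\rangle^2\le\mathbb E\operatorname{tr}(P_VP_{V'})\le\eta^4/2+m\pi'/p_e^2 .
$$

So $\sup_ep_e\le\sqrt{2m\pi'}/\eta^2$, which has negligible mean. The same argument applies to $U_m$. ∎

**Theorem 2 (Luck that learns).** Suppose $D/\log^2d\to\infty$, and fix $\varepsilon_0>0$. There is a polynomial-time learner with $O(\log d)$ queries and a unit-vector output that has the following property. If $\log R\ge(1+\varepsilon_0)c_*D$, then the outputs $\hat\theta_1,\dots,\hat\theta_R$ of independently seeded runs on the same fit set satisfy

$$
\max_{i\le R}\langle\hat\theta_i,\theta\rangle\to1\quad\text{in probability.}
$$

*Proof.* *Step 1: input noise.* Set aside a fraction $\varepsilon$ of the samples, and let $X$ denote the rest. Each run draws its own standard Gaussian matrix $X'$ and applies GA to

$$
\tilde X=\sqrt{1-\varepsilon^2}\,X+\varepsilon X'.
$$

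The pair $(\tilde X,y)$ is a fit set for a teacher with the same $\theta$ and $k$. For this teacher, $\lambda^2$ is multiplied by $(1-\varepsilon^2)^k$ and $v-1$ by $1-\varepsilon^2$. By continuity we can choose $\varepsilon,\delta$ so that its constants satisfy

$$
(\tilde c_*+4\delta)\tilde D\le(1+\varepsilon_0)c_*D .
$$

In Steps 2 and 3 we drop the tildes on these constants.

Let $G,G'$ be the restrictions of $X,X'$ to $\theta^\perp$. Fix $(\theta,y,z)$, and let $p(G)$ be the probability, over the seed, of a lucky run. By Lemma 3, with probability tending to one over $(\theta,y,z)$,

$$
\mathbb E_Gp(G)\ge\tfrac12e^{-(\tilde c_*+2\delta)\tilde D}. \tag{17}
$$

*Step 2: $p$ varies slowly.* As a Gaussian convolution, $p$ is smooth and positive, and

$$
\nabla\log p=\varepsilon^{-1}\sqrt{1-\varepsilon^2}\;\mathbb E[G'\mid G,\mathcal L].
$$

Fix a matrix $B$ of Frobenius norm one. Given everything except $G'$, each query reveals the projection of $G'$ onto a subspace determined by earlier answers. Let $\Pi$ be the projection onto the sum of these subspaces. Successive Gaussian integration gives

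$$
\mathbb E\exp\big(u\langle\Pi G',B\rangle-u^2|\Pi B|^2/2\big)=1\qquad(u\in\mathbb R).
$$

Restrict this expectation to $\mathcal L$, apply Jensen's inequality, and optimize over $u$. The unrevealed part of $G'$ has conditional mean zero, so

$$
\big(\mathbb E[\langle G',B\rangle\mid G,\mathcal L]\big)^2\le2\log(1/p)\;\mathbb E\big[|\Pi B|^2\mid G,\mathcal L\big]. \tag{18}
$$

Always $|\Pi B|^2\le1$. Also $|\Pi B|^2\le|P_{U_m}B|^2+|BP_W|^2$, where $W=P_\theta^\perp V_m$. On $\mathcal L$ we have $\|P_W-P_{V_m}\|=o(1)$. Expanding $B$ in singular vectors bounds the last expectation in (18) by

$$
2\eta^2+o(1)+\mathbb E[\pi\mid G]/p,
$$

where $\pi$ is the quantity of Lemma 4 for $\tilde X$.

Define

$$
H(G)=\min\Big\{\sqrt{\log(1/p(G))},\ \sqrt{(c_*+4\delta)D}\Big\}.
$$

By (18), $|\nabla H|^2\le1/(2\varepsilon^2)$ almost everywhere. The gradient vanishes where $p<e^{-(c_*+4\delta)D}$. Since $\eta$ is arbitrary, Lemma 4 shows that $|\nabla H|=o(1)$, for $(\theta,y,z)$ outside a negligible set.

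*Step 3: concentration.* A Lipschitz function of a standard Gaussian vector satisfies (Pisier, 1986)

$$
\mathbb Ee^{u(H-\mathbb EH)}\le\mathbb Ee^{2u^2|\nabla H|^2}.
$$

For $u=\pm A\sqrt D$ with any fixed $A$, the right side is $e^{o(D)}$ by Step 2. Hence $H-\mathbb EH=o(\sqrt D)$.

Since $p\le e^{-H^2}$, (17) forces $\mathbb EH\le\sqrt{(c_*+2\delta+o(1))D}$. So $p(G)\ge e^{-(c_*+3\delta)D}$ with probability tending to one. On this event $Rp(G)\to\infty$, and some run is lucky with probability tending to one.

*Step 4: finishing.* Each run ends with Hermite tensor power iteration, as in Damian et al. (2024). Split the reserved samples into batches of sizes $n_i=\lfloor\varepsilon n2^{-i}\rfloor$, for $i\le I+1$, where $I=\lceil\log_4(1/q_*)\rceil$. Note that $\min_in_i/d\to\infty$. In round $i$, replace the current unit vector $e$ by the normalized batch average of

$$
\zeta(y)\big[\mathrm{He}_{k-1}(\langle x,e\rangle)\,x-(k-1)\mathrm{He}_{k-2}(\langle x,e\rangle)\,e\big].
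$$

This takes two queries.

Follow the first lucky run, which is independent of the reserved samples. If $a=\langle e,\theta\rangle>0$, the batch average has mean $\sqrt{k!}\,\lambda a^{k-1}\theta$. Each summand has covariance of bounded operator norm and fourth norm moment $O(d^2)$.

By Chebyshev's inequality, the noise has squared norm at most $Cd/n_i$, and its component along $\theta$ is at most half the mean. The exceptional probability is $O(1/d+1/(n_ia^{2k-2}))$. Outside it, the new overlap $a'$ is positive and

$$
a'^2\ge c\min\{1,\;n_ia^{2k-2}/d\}.
$$

For large $M$, induction gives $a^2\ge\min\{c,M4^iq_*\}$ after round $i$. Each round fails with probability $O(1/D)$, and $I/D\to0$. After round $I$ the overlap is bounded below, and round $I+1$ takes it to $1-o(1)$. ∎

### 4.5 Validation and Test Errors

The *future error* of a network is its misclassification probability on a fresh sample. Let $E_0=1-\max_y\mathbb P(y)$ be the chance error. Let $E_*$ be the error of the optimal rule $x\mapsto c_{\rm opt}(\langle x,\theta\rangle)$. The learner of Theorem 2 returns the network $x\mapsto c_{\rm opt}(\langle x,\hat\theta\rangle)$.

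**Theorem 3 (Price of Post-Selection).** Suppose $n/d\to\infty$, $D/\log^2d\to\infty$ and $(\log R)/D\to c<\infty$. For every $\eta>0$, the following hold with probability tending to one.

1. If $c<c_*$, then all networks produced by any $R$ learners with $o(D/\log d)$ queries each have future error at least $E_0-\eta$.
2. If $c>c_*$, make $R$ runs of the learner of Theorem 2 and post-select on an independent validation set of size $\gg D$. The luckiest network has validation error and future error within $\eta$ of $E_*$. The average future error of the $R$ networks is at least $E_0-\eta$.

*Proof.* Suppose $|P_V\theta|^2\le q_*$. By (6), a fresh pair $(y,P_Vx)$ is within $O(q_*^{k/2})$ of an independent pair in total variation. Every function of $P_Vx$ then has future error at least $E_0-o(1)$. Theorem 1 and a union bound prove Part 1.

In Part 2, Theorem 2 supplies a network whose future error tends to $E_*$, by the $L^2$ continuity of the Gaussian noise operator. Hoeffding's inequality and a union bound over $e^{O(D)}$ networks make all validation errors uniformly accurate. This proves the claim about the luckiest network. By Theorem 1 and Markov's inequality, the fraction of runs with $|P_V\theta|^2\ge q_*$ tends to zero in probability. This proves the claim about the average. ∎

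Part 1 also covers a human who intervenes during training. Suppose the human knows the teacher and chooses among $b$ options on each of $s$ occasions. Listing all sequences of choices gives $R=b^s$ learners.

Pure guessing fakes a perfect score on $s$ binary test labels once $\log R$ is about $s\log2$. When $s\ll D$, a fake score is therefore much cheaper than real learning. When $s\gg D$ and $\log R=O(D)$, the post-selected score is accurate.

## 5 CONCLUSIONS

For single-index teachers of generative exponent at least three, the price of learning by Post-Selection is given by Eq. (1), including its constant. Below that price, Weng's objection holds in a strong form: no trained network generalizes. Above it, the luckiest network can be optimal while the average is at chance level. So the average over trained networks is not, in general, a valid estimate of the selected network's future error.

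The lower bound needs no complexity assumption, but it does need the query limit. It covers error-backprop when the first-layer width times the number of steps is $o(D/\log d)$. It does not cover longer training or algorithms that read all of $X$, which can succeed in polynomial time once $n$ is of order $d^{k/2}$. We have not determined the exact price at a fixed ratio $n/d$, or for teachers with several hidden directions.
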